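# A Short Hardness Proof for Query Answering under Non-Inclusive Sets of Matching Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching dependencies (MDs) require certain values in a database to be made equal when other values are similar. Enforcing them can produce several minimally resolved instances, and the resolved answers to a query are those valid in all of them. Bertossi and Gardezi gave a syntactic condition, non-inclusiveness, under which a pair-preserving acyclic set of MDs on at most two predicates makes resolved query answering NP-hard in data. We give a short, self-contained proof by a single many-one reduction from SAT. As in their work, every domain must have infinitely many mutually dissimilar values, and the query must have an atom, over a predicate of the MDs, whose variables are all free. The proof covers all such conjunctive queries without constants, whatever their joins. With unrestricted constants the statement is false. We extend the proof to queries with constants that have a suitable answer in some duplicate-free instance.

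## 1 Introduction

Entity resolution is the task of finding and merging records that describe the same object. Matching dependencies [5] specify the merging by rules. A rule says which values have to become equal, but leaves their common value open. The value chosen for one rule can determine where the next one applies.

**Example 1.** Let $R(A,B,C)$ store addresses, postal codes and cities, and consider

$$R[A]\approx R[A]\to R[B]\doteq R[B],\qquad R[B]\approx R[B]\to R[C]\doteq R[C]. \tag{1}$$

Records with similar addresses must settle on one postal code. The code they take decides which other records they must share a city with. □

The main theorem of Bertossi and Gardezi [1, Theorem 3] says that this interaction makes query answering intractable for a large class of sets of MDs, of any size. We prove it in Section 4, using three observations.

1. One closure computation isolates two attributes that behave like $B$ and $C$ in (1). All the others can be kept fixed, so no case analysis on the set of MDs is needed.
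2. A propositional formula can be encoded in these two attributes so that an explicit chase of two steps resolves the instance cheaply.
3. About all other chase sequences, we need to know only that tuples which agree on an initial segment of the attributes continue to do so.

Our statement has two provisos that are not printed in that theorem. The first is an infinite supply of dissimilar values, which is a standing assumption in the authors' long version [2]. The second concerns constants in the query. Example 2 shows that neither can simply be dropped, and Section 4.3 treats queries with constants.

## 2 Preliminaries

We use the semantics of [1, 4]. Tuples have unchangeable identifiers, which queries do not mention, so an instance may contain several copies of a tuple. A *position* is a pair $(t,A)$ of a tuple and one of its attributes.

Every attribute has a domain, and every domain has a reflexive and symmetric similarity predicate $\approx$, by default equality. Transitivity is not assumed. Attributes that are compared, matched, or occupied by the same query variable have the same domain. One may also allow several predicates on a domain, with "dissimilar" meaning dissimilar under all of them.

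An MD $m$ has the form

$$\bigwedge_i R[A_i]\approx S[A_i']\ \to\ \bigwedge_j R[E_j]\doteq S[E_j'].$$

Its two sides mention the non-empty sets of attributes $\mathit{LHS}(m)$ and $\mathit{RHS}(m)$. As in [1], all MDs in a set $M$ use the same predicates $R$ and $S$, and $R=S$ is allowed. An attribute is *changeable* if it occurs in some right-hand side.

Whenever tuples $t,s$ of an instance satisfy the left-hand side of an MD, we *link* the positions $(t,E_j)$ and $(s,E'_j)$, for each $j$. A position is *modifiable* if it is linked to a position with a different value or, recursively, to a modifiable position. A chase step must equalize linked positions and may alter only modifiable ones [4, Definitions 2 and 3]. In terms of the connected components of the links, this reads as follows.

> In a *chase step*, every non-constant component receives one arbitrary value, and every constant component keeps its value.

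An instance is *stable* if all its components are constant. A *resolved instance* of $D$ is a stable instance reachable from $D$ by chase steps. One always exists [4, Theorem 2]. It is *minimally resolved*, or an MRI, if it differs from $D$ in the least possible number of positions.

For a fixed conjunctive query $\mathcal Q$ and a fixed $M$, the problem $\mathit{RA}(\mathcal Q,M)$ asks, given $D$ and $\bar a$, whether $\mathcal Q[\bar a]$ holds in every MRI of $D$.

## 3 Known Cases and Related Reductions

Resolved answers can be computed by query rewriting when the MDs do not interact or interact in certain cyclic ways, provided the joins of the query are restricted (see [1, Section 3]). The set (1) belongs to neither class. The source of its difficulty was identified by Gardezi, Bertossi and Kiringa: a choice of update values can create *accidental similarities* (see [2, 3]).

The theorem proved below is stated without proof in [1]. It reappears as Theorem 4 of [2], which defers its proofs to an appendix. We know of no other proof. We have not examined that appendix, and our point of comparison is the method described in [3] for pairs of MDs. It reduces from the question whether a given set belongs to some minimum set cover, with hardness understood under Turing reductions. The other two theorems of [1], on pairs of MDs that need not be pair-preserving, are not treated here.

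Several of our ingredients come from the theory of database repairs. Representing a clause by a block of tuples that must select a literal, with a second attribute marking conflicts, is due to Chomicki and Marcinkowski [6]. Filling attributes according to a closure is the idea behind fact-wise reductions [8]. Replicating tuples to make changes expensive is standard, and is used for example in [9].

Optimal update repair is NP-hard for the functional dependencies corresponding to (1) [7], and it has been classified for all unary functional dependencies [9]. These results do not apply directly, because a repair may change any position, while the chase may change only modifiable ones. Our proof uses none of them.

## 4 Intractability of Resolved Query Answering

We first recall the notions in the theorem.

**Definition 1.** $M$ is *acyclic* if the graph with an edge $m\to m'$ whenever $\mathit{RHS}(m)\cap\mathit{LHS}(m')\neq\emptyset$ has no cycles or loops. It is *pair-preserving* if each attribute occurring in $M$ is compared or matched with only one attribute throughout $M$, called its *partner*. □

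**Definition 2.** Let $M$ be pair-preserving and acyclic, and let $M'\subseteq M$. An attribute $A$ is *inclusive* wrt. $M'$ if there is an $m\in M\smallsetminus M'$ with $A\in\mathit{RHS}(m)$ such that every attribute of $\mathit{LHS}(m)$ either occurs in a left-hand side of $M'$ or is inclusive wrt. $M'$. Otherwise $A$ is *non-inclusive* wrt. $M'$. □

This is the definition of [1], stated for the complementary notion. It makes unchangeable attributes non-inclusive. A comment in [1] calls them inclusive, but that reading would only strengthen the hypotheses below.

**Definition 3.** A *free occurrence* in a conjunctive query is an atom over $R$ or $S$ all of whose arguments are free variables. □

The *changeable attribute queries* of [1] are the queries with a free occurrence that also obey a restriction on joins. There, $M$ is called *hard* if $\mathit{RA}(\mathcal Q,M)$ is NP-hard for all of them. We will not need the restriction on joins.

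**Theorem 1.** Assume that every domain has infinitely many mutually dissimilar values. Let $M$ be pair-preserving and acyclic. Suppose that there are $m_1,m_2\in M$ and attributes $B\in\mathit{RHS}(m_1)\cap\mathit{LHS}(m_2)$ and $C_0\in\mathit{RHS}(m_2)$ such that

- (a) $C_0$ is non-inclusive wrt. $\{m_1,m_2\}$, and
- (b) $B$ is non-inclusive wrt. $\{m_2\}$.

Then $\mathit{RA}(\mathcal Q,M)$ is NP-hard for every constant-free conjunctive query $\mathcal Q$ with a free occurrence. □

In each domain we name such values $0,1,2,\dots$, so that two named values are similar only if they are equal. As usual, we take for granted that the first $n$ of them can be written down in time polynomial in $n$.

**Example 2.** The set (1) satisfies (a) and (b). If all values are similar, an MRI simply fills each of $B$ and $C$ with a most frequent value, and every query can be answered in polynomial time. So some supply of dissimilar values is needed.

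Now let similarity be equality, and take constants $a,b,b',c$ with $b\ne b'$. The changeable attribute query

$$\mathcal Q(x,y,z):\ R(x,y,z)\wedge R(a,b,c)\wedge R(a,b',c)$$

has no answer in any stable instance, so $\mathit{RA}(\mathcal Q,M)$ is empty. Thus constants cannot be allowed without restriction. □

### 4.1 Isolating two columns

A *column* is an attribute of $M$ together with its partner. Each side of an MD is a union of columns, so we regard it as a set of columns. Partners are either both inclusive or both non-inclusive. By acyclicity, we can order the columns so that in every MD the left-hand side precedes the right-hand side.

**Lemma 1.** There are a column $C>B$ and a set $Z$ of columns, containing neither $B$ nor $C$, such that:

- (i) some $m\in M$ has $\mathit{LHS}(m)\subseteq Z\cup\{B\}$ and $C\in\mathit{RHS}(m)$;
- (ii) if $m\in M$, $\mathit{LHS}(m)\subseteq Z\cup\{B,C\}$ and $A\in\mathit{RHS}(m)\smallsetminus Z$, then $A=C$ and $B\in\mathit{LHS}(m)$.

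*Proof.* Start with $N=\mathit{LHS}(m_2)\smallsetminus\{B\}$, and repeatedly add $\mathit{RHS}(m)$ to $N$ whenever $m\notin\{m_1,m_2\}$ and $\mathit{LHS}(m)\subseteq N$. By induction, every column added is inclusive wrt. both $\{m_2\}$ and $\{m_1,m_2\}$. Neither $B$ nor $C_0$ is present at the start, so (a) and (b) give $B,C_0\notin N$.

In particular, $\mathit{LHS}(m_2)\not\subseteq N$. Also $\mathit{LHS}(m_1)\not\subseteq N$, since otherwise $m_1$ would make $B$ inclusive wrt. $\{m_2\}$. Hence $N$ is closed under all of $M$.

Let $C$ be the first column outside $N$ that occurs in the right-hand side of an MD with left-hand side contained in $N\cup\{B\}$. It exists because $C_0$ qualifies. As $N$ is closed, that left-hand side contains $B$, so $B<C$. Put

$$Z=N\cup\{A: A>C\}.$$

Then (i) holds. In (ii) we have $A\le C$, so $\mathit{LHS}(m)$ precedes $C$ and is contained in $N\cup\{B\}$. The choice of $C$ gives $A=C$, and closedness gives $B\in\mathit{LHS}(m)$. □

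A *row* consists of an $R$-tuple and an $S$-tuple, or of a single tuple if $R=S$, in which partners have equal values. Its one or two positions in a column form a *cell*.

A row satisfies every left-hand side with itself, so the positions of a changeable cell are linked. We may therefore speak of links between cells. The $A$-cells of two rows are linked exactly when the rows are similar on the left-hand side of an MD with $A$ in its right-hand side.

**Lemma 2.** During any chase, rows remain rows, and two rows that agree on an initial segment of the columns keep agreeing on it.

*Proof.* The positions of a cell are linked or unchangeable, so they stay equal. Let $A$ be a changeable column in the segment. The two rows agree on the left-hand side of any MD that changes $A$. Their $A$-cells are therefore linked, and agree after the next step. □

### 4.2 The reduction

Let $\varphi$ be a CNF formula with $k$ clauses, all non-empty, and put $W=2k+1$. Identify the literals with distinct integers greater than $2$.

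Write $\langle g,b,c\rangle$ for the row with $b$ in column $B$, $c$ in column $C$, $0$ in the columns of $Z$, and $g$ in all other columns. Attributes that do not occur in $M$ are filled with $0$.

The instance $D$ consists of *groups* with distinct numbers $g$. A group has a *list* $L$, a *colour* $c$ and a *multiplicity* $\mu$. It contains $\mu$ copies of $\langle g,b,c\rangle$ for each $b\in L$.

| Group | List | Colour | Multiplicity |
|---|---|---|---|
| the *target*, with $g=0$ | $\{0\}$ | $0$ | $W$ |
| one for each variable $x$ | $\{x,\neg x\}$ | $0$ | $3W$ |
| one for each clause | its literals, and $0$ | $1$ | $3W$ |
| one *helper* for each clause | $\{1,2\}$ | $1$ | $1$ |

We also put $P(0,\dots,0)$ into $D$ for every predicate $P$ of $\mathcal Q$ other than $R$ and $S$. The candidate answer is $\bar 0=(0,\dots,0)$. The construction takes polynomial time.

The intention is that a variable selects its false literal and a clause selects a true one. A clause with no true literal falls back on $0$, which forces the target to change colour. A clause may lose its own colour in the first chase step, and its helper allows it to recover that colour in the second.

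Consider any resolved instance of $D$. The rows of a group still agree on the columns before $B$, by Lemma 2. By stability under $m_1$, they have a common $B$-value, which we call the group's *choice*.

At least $(|L|-1)\mu$ of the group's $B$-cells have thus changed, with equality if the choice is in $L$. The number of positions in this many $B$-cells, summed over the groups, depends only on $D$. The *excess* of the resolved instance is its number of changed positions minus this sum. The MRIs are the resolved instances of least excess.

Call a group *intact* if its choice is in its list and none of its cells outside $B$ has changed.

**Lemma 3.** In a resolved instance, every group whose multiplicity is greater than the excess is intact.

*Proof.* No group contributes negatively to the excess. A choice outside the list contributes at least $\mu$. So does a change outside $B$, because the $\mu$ copies of a row remain identical by Lemma 2. □

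**Lemma 4.** $D$ has a resolved instance of excess less than $3W$. If $\varphi$ is satisfiable, it has one of excess less than $W$.

*Proof.* We first describe the links in any instance in which each row of each group $g$ has the form $\langle g,b,c\rangle$, with named values $b,c$. Rows of different groups are dissimilar outside $Z\cup\{B,C\}$, so Lemma 1(ii) applies to every MD that links them. Together with $m_1$ and Lemma 1(i), this gives:

- the components in column $B$ are the groups;
- two $C$-cells are linked if their rows have the same $B$-value, and otherwise can be linked only within a group;
- all components in the other columns are constant.

Fix a truth assignment, a satisfying one if there is any.

*First step.* Every group except the target is non-constant in $B$, so it may choose any value. Each variable chooses its false literal. Each clause chooses one of its true literals, or $0$ if it has none. Each helper makes the same choice as its clause.

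In column $C$, give every non-constant component the value $0$. Groups of colour $0$ keep their colour. So do the helpers: no other group has $1$ or $2$ in its list, so their $C$-cells are linked only to each other.

*Second step.* Column $B$ is now constant on groups, and the components in column $C$ are the classes of rows with the same choice. A class that contains a clause also contains its helper, of colour $1$. Such a class is therefore either constantly $1$, or non-constant, in which case we give it the value $1$. Every other class is constantly $0$.

The components just described are unaffected by this step, and all are now constant. So the result is stable.

No clause chose a false literal. Hence every group ends with its original colour, except that the target has colour $1$ if some clause chose $0$. Each helper contributes one cell to the excess, that is, at most two positions. The excess is thus at most $2k<W$ if the assignment satisfies $\varphi$, and at most $2k+2W<3W$ in any case. □

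*Proof of Theorem 1.* Suppose that $\varphi$ is satisfiable. By Lemmas 3 and 4, the target is intact in every MRI. Every MRI then contains the all-zero tuple in each predicate of $\mathcal Q$. Assigning $0$ to all variables shows that it satisfies $\mathcal Q[\bar 0]$.

Conversely, suppose that $\mathcal Q[\bar 0]$ holds in some MRI. The free occurrence yields an all-zero tuple $z$ of $R$ or $S$ in it. By Lemmas 3 and 4, all variable and clause groups are intact. In particular, they are $0$ on $Z$ and have their original colours.

Now apply stability under the MD of Lemma 1(i). A clause, having colour $1$, cannot share its $B$-value with $z$ or with a variable group, since these have $0$ in column $C$. So every clause chooses one of its literals, and no variable group chooses that literal. Make the choice of each variable group false. Every clause then contains a true literal.

Hence $(D,\bar 0)\in\mathit{RA}(\mathcal Q,M)$ if and only if $\varphi$ is satisfiable. □

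### 4.3 Queries with constants

The reduction also works for queries with constants if the target can be embedded in a stable instance that satisfies the query.

**Theorem 2.** Let $M$ be as in Theorem 1, and let $\mathcal Q$ be a conjunctive query with a free occurrence, possibly with constants. Suppose that $\mathcal Q[\bar a]$ holds in a stable instance $D_0$ such that:

- (a) the tuple that $\bar a$ assigns to the free occurrence belongs to a row $t_0$ of $D_0$;
- (b) every domain has infinitely many mutually dissimilar values that are dissimilar to all values in $D_0$.

Then $\mathit{RA}(\mathcal Q,M)$ is NP-hard.

*Proof.* In each column, let $0$ name the value of $t_0$, and let $1,2,\dots$ name values given by (b). Let $D_0$ have $p$ positions. Replace the target and the facts $P(0,\dots,0)$ by $W$ copies of $D_0$, replace the multiplicity $3W$ by $(p+1)W$, and ask about $\bar a$.

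Copies of a position of $D_0$ have the same neighbours, so they remain equal during any chase. Any change to $D_0$ therefore adds at least $W$ to the excess, and Lemma 3 holds with the copies of $D_0$ in place of the target.

For Lemma 4, consider an instance in which $D_0$ is unchanged and the groups have the form used in its proof. If a group row $r$ and a tuple $s$ of $D_0$ satisfy $\mathit{LHS}(m)$, then $r$ is $0$ on $\mathit{LHS}(m)$, by (b). So $t_0$ satisfies $\mathit{LHS}(m)$ with both $r$ and $s$, and any link between them can be routed through $t_0$. The components are therefore as before, with the constant components of $D_0$ either attached at $t_0$ or standing apart.

Hence the same two steps are allowed. They leave $D_0$ unchanged, except that the second turns some of its $C$-values from $0$ into $1$ if a clause chose $0$. The excess is less than $W$ if $\varphi$ is satisfiable, and less than $(p+1)W$ in any case.

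It remains to check stability. The links in column $C$ do not depend on the values in $C$, so the second step satisfies them. For the other columns, imagine replacing every $1$ in column $C$ by $0$. This destroys no link, because $1$ is similar to no other value present. It also restores $D_0$, so the description above applies and shows that all components outside $C$ are constant.

The proof of Theorem 1 now applies, with $z$ the tuple that $\bar a$ assigns to the free occurrence. □

In [2], the variables of the free occurrence are required to appear in no other atom over $R$ or $S$. For these queries and the usual similarity predicates, the obstacle in Example 2 is the only one.

**Corollary 1.** Let $M$ be as in Theorem 1. Assume that for every finite subset of a domain there is a value dissimilar to all its members, as is the case for equality or bounded edit distance on strings. Let $\mathcal Q$ be a conjunctive query, possibly with constants, with a free occurrence that shares no variable with another atom over $R$ or $S$. Then $\mathit{RA}(\mathcal Q,M)$ is NP-hard if $\mathcal Q$ has an answer in some stable instance, and is empty otherwise.

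*Proof.* The second claim holds because MRIs exist and are stable. For the first, take a stable instance and a valuation satisfying $\mathcal Q$. In each domain, choose a value dissimilar to all those present, and add the row $t_0$ made of these values. It is linked only to itself, so the instance remains stable.

Reassign the variables of the free occurrence to the new values, and add any facts needed for the atoms over other predicates. This gives (a) of Theorem 2. Repeated use of the assumption gives (b). □
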